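# A Counting Proof of Track-and-Stop Optimality for Top-k Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Wang, Yang and You that bounds the asymptotic sample complexity of Track-and-Stop for top-$k$ arm identification in a one-parameter exponential family. We give a short proof that covers both C-Tracking and D-Tracking. One pigeonhole inequality handles forced exploration as well as tracking, and the only result imported is Chernoff's bound for an i.i.d. average. The proof yields a pathwise bound with the optimal constant, valid for all confidence levels at once. Separately, we give direct proofs of the optimality conditions for the allocation problem and of the convergence of the FWGA solver. These remove the theorem's continuity assumption and its need for an exact solver.

## 1 Introduction

In many bandit applications, such as screening treatments or comparing simulated designs, the rewards collected during the experiment matter less than the final choice. The top-$k$ arm identification problem models this situation. The player samples arms sequentially and must name the $k$ arms with the largest means, with error probability at most $\delta$.

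The cost of this task is governed by a max-min allocation problem of a kind that goes back to [1]. For $k=1$, Garivier and Kaufmann [4] introduced Track-and-Stop, which follows a plug-in solution of this problem by one of two rules, C-Tracking or D-Tracking. Wang, Yang and You [10] treated general $k$. Their main guarantee, Theorem 4.2 of [10], states that
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le\frac{\alpha}{\Gamma^*}.$$
Here $\tau_\delta$ is the stopping time, $\Gamma^*$ is the value of the allocation problem, and $\alpha\in(1,e/2]$ is an exponent in the stopping threshold.

Their proof follows [4] and imports its hardest steps. It rests on a tracking lemma for each rule, an inversion of the threshold, a concentration bound over time windows, and a two-sided estimate of the sampling proportions on shorter windows (Lemmas 7, 8 and 18–20 of [4]). Other analyses have a different scope. For C-Tracking, [2] obtains the constant $1/\Gamma^*$ without a continuity assumption, using set-valued analysis. For the same rule, [7] proves finite-confidence bounds under sub-Gaussian and boundedness assumptions. Closest to our work is the treatment of Gaussian best-arm identification in [6, Chapter 33 and its exercises]. It uses successive random times after which the means, the plug-in allocation and the sampling proportions are accurate.

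We borrow two ideas. The first is to work after the last large estimation error, as in [1, 6, 8]. The second is that upper bounds on all other counts give a lower bound on the remaining one, as in the tracking lemmas of [3, 4]. Our observation is that the second idea, once exceptional rounds are allowed, does all the combinatorial work. The early rounds then cost only an additive term, so there is no need to wait for the proportions to settle.

**Main contributions.**

1. We prove a strengthening of Theorem 4.2 of [10] from a single counting inequality. The entire proof is Appendix A, and it does not use Section 3.
2. We give a direct proof of the optimality conditions of [10, Theorem 3.5]. The uniqueness of the optimal allocation, first shown in [11], is its equality case.
3. We show that the sample complexity guarantee holds without any continuity assumption when FWGA runs for a finite, growing number of iterations per round.

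## 2 The Complexity Measure of Top-k Arm Identification

There are $K$ arms, and $1\le k<K$. Rewards come from a non-singular one-parameter canonical exponential family, parameterized by its mean in an open interval $M$. We use the following textbook facts. Each reward has a finite moment generating function near $0$. The Kullback–Leibler divergence $d$ is smooth on $M^2$, and $\partial_y d(x,y)=(y-x)/V(y)$, where $V(y)>0$ is the variance at mean $y$.

Let $\Theta$ be the open set of mean vectors $x\in M^K$ with a unique top-$k$ set. A *pair* for $x$ is $e=(i,j)$ with $i$ inside that set and $j$ outside it. For $v\in\mathbb R_+^K$, define
$$C_e(v;x)=\min_{y\in M}\{v_i\,d(x_i,y)+v_j\,d(x_j,y)\},\qquad \Gamma(v;x)=\min_e C_e(v;x).\tag{1}$$
If $v_i+v_j>0$, differentiation shows that the unique minimizer is
$$y_e(v)=\frac{v_ix_i+v_jx_j}{v_i+v_j},$$
so $C_e$ is the function $C_{i,j}$ of [10]. If $v_i=v_j=0$, let $y_e(v)$ be any point of $[x_j,x_i]$. Three properties follow.

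- **(P1)** $C_e$ and $\Gamma$ are nondecreasing, positively homogeneous and superadditive in $v$, being minima of linear functions with nonnegative coefficients.
- **(P2)** $\Gamma$ is continuous on $\mathbb R_+^K\times\Theta$. Indeed, the top-$k$ set is locally constant, and $y_e$ lies in $[x_j,x_i]$ and is continuous unless both weights vanish.
- **(P3)** $\Gamma(v;x)>0$ exactly when all coordinates of $v$ are positive, since every arm belongs to a pair.

Let $\Sigma_K$ be the probability simplex. The complexity measure is
$$\Gamma^*(x)=\max_{v\in\Sigma_K}\Gamma(v;x),$$
and a maximizer is an *optimal allocation*. By (P2) and (P3), optimal allocations exist, their coordinates are positive, and $\Gamma^*(x)>0$. We write $\theta\in\Theta$ for the true means and omit the argument $x$ when $x=\theta$.

**Fixed-confidence setting.** Each arm carries its own i.i.d. sequence of rewards, and its $n$-th play reveals the $n$-th term. At time $t=0,1,\dots$ the player chooses an arm $I_{t+1}$. Let $T_t=(T_{t,a})_a$ be the numbers of plays in the first $t$ rounds, and let $\theta_t$ be the vector of sample means, with an arbitrary value for unplayed arms. For a positive function $r$, Chernoff's stopping rule is
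$$\tau_\delta=\inf\{t\ge1: Z_t>\log(r(t)/\delta)\},\qquad Z_t=\Gamma(T_t;\theta_t).\tag{2}$$
The player then recommends the empirical top-$k$ set. Any convention for $Z_t$ may be used while an arm is unplayed or $\theta_t\notin\Theta$. Our results also hold with $\ge$ in (2).

## 3 The Optimal Allocation Problem

This section is needed only for Corollary 4.4. Its proofs are in Appendix B.

### 3.1 Optimality conditions and uniqueness

For a pair $e=(i,j)$, let $g_e(u)\in\mathbb R^K$ have entries $g_{e,a}(u)=d(x_a,y_e(u))$ for $a\in\{i,j\}$, and zeros elsewhere. By (1),
$$C_e(v;x)\le\langle g_e(u),v\rangle\quad\text{for all }u,v\in\mathbb R_+^K,\quad\text{with equality at }v=u.\tag{3}$$
If $u$ has positive coordinates, then $C_e$ is differentiable at $u$, and (3) identifies $g_e(u)$ as its gradient.

**Theorem 3.1** ([10, Theorem 3.5] and [11]). *An allocation $\psi\in\Sigma_K$ with positive coordinates is optimal if and only if there is a probability vector $\mu$, supported on the pairs with $C_e(\psi)=\Gamma(\psi)$, such that*
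$$\psi_a=\sum_e\mu_e\,\frac{\psi_a\,g_{e,a}(\psi)}{C_e(\psi)}\qquad\text{for every arm }a.\tag{4}$$
*Moreover, the optimal allocation is unique.*

### 3.2 The FWGA solver

The Frank-Wolfe Gradient Ascent (FWGA) solver of [10] takes $x\in\Theta$, an iteration count $n$ and starting points $u_0,v_0\in\Sigma_K$. For $s=1,\dots,n$ it computes
$$
\begin{aligned}
e_s&\in\arg\min_e C_e(v_{s-1};x),\\
u_s&=\mathrm{Proj}_{\Sigma_K}\big(u_{s-1}+s\,n^{-3/2}g_{e_s}(u_{s-1})\big),\\
v_s&=\tfrac{s-1}{s+1}\,v_{s-1}+\tfrac{2}{s+1}\,u_s,
\end{aligned}
$$
and it returns $v_n$. The projection is Euclidean. We omit the dual iterate, which does not affect the output.

**Proposition 3.2.** *Let $G(x)$ be the maximum of $d(x_i,x_j)+d(x_j,x_i)$ over all pairs. Then*
$$\Gamma(v_n;x)\ge\Gamma^*(x)-\frac{(G(x)+2)^2}{\sqrt n}.$$

**Remark 1.** Theorem 3.7 of [10] states the same rate for a saddle-point gap. Proposition 3.2 bounds the loss in the objective itself, which is the quantity we need.

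## 4 Track-and-Stop and Its Sample Complexity

### 4.1 The algorithm

A *solver* is a sequence of measurable maps $\Psi_t:\mathbb R^K\to\Sigma_K$. We call it *consistent at $\theta$* if there is an optimal allocation $w$ for $\theta$ such that $\Psi_t(x)\to w$ as $(t,x)\to(\infty,\theta)$. Track-and-Stop combines a solver, the stopping rule (2), and one of the following sampling rules from [4], with ties broken arbitrarily.

**C-Tracking.** Let $p_t$ be an $L^\infty$ projection of $\Psi_t(\theta_t)$ onto $\{p\in\Sigma_K:\min_a p_a\ge\frac12(K^2+t)^{-1/2}\}$. Play an arm maximizing $\sum_{s=0}^t p_{s,a}-T_{t,a}$.

**D-Tracking.** Let $p_t=\Psi_t(\theta_t)$. If some arm has $T_{t,a}<\sqrt t-K/2$, play a least-played arm. Otherwise play an arm maximizing $t\,p_{t,a}-T_{t,a}$.

Neither rule involves $\delta$. We therefore let sampling continue forever and define all the $\tau_\delta$ on one trajectory.

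### 4.2 The sample complexity guarantee

The next lemma holds for any sequence of plays.

**Lemma 4.1** (Counting inequality). *Fix a time $t$ and caps $q_1,\dots,q_K\ge0$. Suppose that, for all but at most $n$ of the times $s\in\{0,\dots,t-1\}$, the arm $a=I_{s+1}$ satisfies $T_{s,a}\le q_a$. Then every arm $b$ satisfies*
$$t\le n+T_{t,b}+\sum_{a\ne b}(q_a+1).$$

**Theorem 4.2.** *Suppose that the solver is consistent at $\theta$ and that $\limsup_{t\to\infty}t^{-1}\log r(t)\le0$. Under either tracking rule, for every $\kappa>1$ there is a random variable $R$, with finite moments of all orders, such that almost surely*
$$\tau_\delta\le\frac{\kappa\log(1/\delta)}{\Gamma^*}+R\qquad\text{for all }\delta\in(0,1).$$
*In particular, $\limsup_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\le1/\Gamma^*$.*

In [10, Appendix B.2], the output of FWGA is identified with the optimal allocation $\psi^*(x)$, which is assumed continuous in $x$. Such a solver is consistent by definition. Their theorem is therefore a special case.

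**Corollary 4.3** ([10, Theorem 4.2]). *Let the solver return $\psi^*(x)$, and assume that $\psi^*$ is continuous. Let $\alpha\in(1,e/2]$ and $r(t)=O(t^\alpha)$. Under either tracking rule,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le\frac{\alpha}{\Gamma^*}.$$

Section 3 removes both assumptions on the solver.

**Corollary 4.4.** *For $x\in\Theta$, let $\Psi_t(x)$ be either the optimal allocation or the output of $n_t$ iterations of FWGA, where $n_t\to\infty$ at any rate. Then the solver is consistent at every $\theta\in\Theta$, so Theorem 4.2 applies.*

**Remark 2.** The lower bound and the calibration of $r$ for $\delta$-correctness are separate statements (Lemmas 2.1 and 4.1 of [10]). We neither use nor reprove them.

## 5 Conclusion

The sample complexity of Track-and-Stop follows from counting how often an arm can be played while it is below a cap. This one count replaces both tracking lemmas and the estimate of the sampling proportions. It produces a linear inequality for the stopping time, so time windows and the inversion of the threshold are unnecessary. The factor $\alpha$ and the restriction $\alpha\le e/2$ disappear with them. The argument does rely on forced exploration, and it does not cover the KKT-TS heuristic of [10].

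## Appendix A: Fixed-Confidence Analysis

### A.1 Proof of Lemma 4.1

The non-exceptional plays of arm $a$ occur at distinct values of its count, all in $[0,q_a]$. Hence there are at most $q_a+1$ of them. Each of the $t$ plays is exceptional, or a play of $b$, or a non-exceptional play of another arm. ∎

### A.2 Proof of Theorem 4.2

The scores maximized by C-Tracking sum to $1$, and those maximized by D-Tracking sum to $0$. The largest score is thus nonnegative. Taking forced plays into account, the arm $a=I_{s+1}$ satisfies
$$T_{s,a}\le\sum_{l=0}^{s}p_{l,a}\quad\text{(C-Tracking)},\qquad T_{s,a}\le\max\{\sqrt s,\ s\,p_{s,a}\}\quad\text{(D-Tracking)}.\tag{5}$$

**1. Exploration.** We claim that $T_{t,b}\ge\sqrt t-2K$ for all $t$ and $b$.

For C-Tracking, (5) allows us to use Lemma 4.1 with $q_a=\sum_{s<t}p_{s,a}$ and $n=0$. These caps sum to $t$, so
$$T_{t,b}\ge q_b-K\ge\int_0^t\frac{ds}{2\sqrt{K^2+s}}-K\ge\sqrt t-2K.$$

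For D-Tracking, put $m=T_{t,b}$. Whenever $(m+K/2)^2<s<t$, arm $b$ triggers a forced play, so the arm played has count at most $m$. Lemma 4.1 with all caps equal to $m$ and $n=(m+K/2)^2+1$ gives
$$t\le(m+K/2)^2+K(m+1)\le(m+K)^2,$$
where the last step uses $K\ge2$. This proves the claim.

**2. Estimation.** Let $w$ be the optimal allocation given by consistency, and let $w_{\min}>0$ be its smallest coordinate. Define $\varepsilon\in(0,1/3)$ by $\kappa=1/(1-3\varepsilon)$. There are a constant $\xi>0$ and an integer $t_0\ge w_{\min}^{-2}$ such that, whenever $t\ge t_0$ and $\|\theta_t-\theta\|_\infty\le\xi$, we have $\theta_t\in\Theta$ and
$$\max_a(p_{t,a}-w_a)\le\frac{\varepsilon w_{\min}}K,\qquad\Gamma(w;\theta_t)\ge(1-\varepsilon)\Gamma^*,\qquad\log r(t)\le\varepsilon\Gamma^*t.\tag{6}$$
These follow from consistency, (P2) and the assumption on $r$, respectively. For the first, note that when $t$ is large the projection in C-Tracking fixes all allocations near $w$.

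Let $L$ be the least positive integer such that, for every arm $a$ and every $n\ge L$, the average of the first $n$ rewards of $a$ is within $\xi$ of $\theta_a$. The rewards have finite moment generating functions near $0$. Chernoff's bound therefore gives $c>0$ such that each such average misses by more than $\xi$ with probability at most $2e^{-cn}$. Hence
$$\mathbb P_\theta(L>\ell)\le2K\sum_{n\ge\ell}e^{-cn},$$
and $N=\max\{t_0,(L+2K)^2\}$ has finite moments of all orders. By Step 1, every arm has at least $L$ plays from time $N$ on. Thus (6) holds for all $t\ge N$.

**3. Stopping.** Fix $t\ge N$ and take the caps
$$q_a=N+\Big(w_a+\frac{\varepsilon w_{\min}}K\Big)t.$$
For $N\le s<t$, both bounds in (5) are at most $q_a$. This follows from (6), because the terms with $l<N$ contribute at most $N$, and $\sqrt s\le w_{\min}s$.

Let $b$ minimize $T_{t,a}/w_a$ over the arms, and let $\rho\ge0$ be the minimum. Lemma 4.1 with $n=N$ gives
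$$t\le K(N+1)+\rho w_b+(1-w_b+\varepsilon w_b)\,t.$$
Rearranging,
$$\rho\ge(1-\varepsilon)t-R_0,\qquad\text{where }R_0=K(N+1)/w_{\min}.$$
Since $T_t\ge\rho w$ coordinatewise, (P1) and (6) yield
$$Z_t\ge\rho\,\Gamma(w;\theta_t)\ge\Gamma^*\big((1-2\varepsilon)t-R_0\big).$$
If $t<\tau_\delta$, then also $Z_t\le\log(1/\delta)+\varepsilon\Gamma^*t$, and so
$$(1-3\varepsilon)\,t\le\frac{\log(1/\delta)}{\Gamma^*}+R_0.$$
This inequality holds for $t<N$ too, because $R_0\ge N$. It therefore holds for every $t<\tau_\delta$, which proves the pathwise bound with $R=1+\kappa R_0$. For the last assertion, take expectations, divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\kappa\to1$. ∎

## Appendix B: Proofs for the Allocation Problem

### B.1 Proof of Theorem 3.1

Call a pair *active* if $C_e(\psi)=\Gamma(\psi)$. For $\mu$ supported on the active pairs, (4) is equivalent to
$$\sum_e\mu_e\,g_e(\psi)=\Gamma(\psi)\mathbf 1.\tag{7}$$

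*Sufficiency.* By (3) and (7), every $v\in\Sigma_K$ satisfies
$$\Gamma(v)\le\sum_e\mu_eC_e(v)\le\sum_e\mu_e\langle g_e(\psi),v\rangle=\Gamma(\psi).\tag{8}$$

*Necessity.* If no such $\mu$ exists, then $\Gamma(\psi)\mathbf 1$ lies outside the convex hull of the active gradients. A separating hyperplane gives $z$ with $\langle g_e(\psi),z\rangle>\Gamma(\psi)\langle\mathbf 1,z\rangle$ for all active $e$. For small $s>0$, every pair then satisfies
$$C_e(\psi+sz)>\Gamma(\psi)\,\big(1+s\langle\mathbf 1,z\rangle\big).$$
This holds by differentiation for active pairs and by continuity for the others. Rescaling $\psi+sz$ to sum to $1$ gives a better allocation than $\psi$.

*Uniqueness.* If $\psi$ and $v$ are both optimal, then equality holds throughout (8). Take $e=(i,j)$ with $\mu_e>0$. The second equality forces $y_e(v)=y_e(\psi)$, since the minimizer in (1) is unique. As $\theta_i\ne\theta_j$, this means $(v_i,v_j)=\lambda(\psi_i,\psi_j)$ for some $\lambda>0$. The first equality gives $C_e(v)=\Gamma^*=C_e(\psi)$, so $\lambda=1$. By (7), every arm belongs to a pair with $\mu_e>0$. Hence $v=\psi$. ∎

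### B.2 Proof of Proposition 3.2

We combine the gradient estimate of [12] with the be-the-leader argument of [5], proving both here. See [9] for this way of analyzing max-min problems.

Suppress $x$, let $w$ be optimal, and put $c_s=C_{e_s}(u_{s-1})$. Since $y_e\in[x_j,x_i]$, we have $\|g_e\|_2\le\|g_e\|_1\le G$, and hence $c_s\le G$. By (3), $\langle g_{e_s}(u_{s-1}),w-u_{s-1}\rangle\ge\Gamma^*-c_s$. Projection does not increase the distance to $w$, so
$$\|u_s-w\|_2^2\le\|u_{s-1}-w\|_2^2-2s\,n^{-3/2}(\Gamma^*-c_s)+s^2n^{-3}G^2.$$
Summing over $s$ and using $\|u_0-w\|_2^2\le2$ gives
$$\sum_{s=1}^n s\,(\Gamma^*-c_s)\le n^{3/2}\big(1+G^2/2\big).\tag{9}$$

Let $S_s=\sum_{l=1}^s l\,u_l=\frac{s(s+1)}2v_s$, with $S_0=0$. For $2\le s\le n$, the choice of $e_s$ and (P1) give
$$\Gamma(S_{s-1})=C_{e_s}(S_{s-1})\ge\Gamma(S_{s-2})+(s-1)c_s.$$
Telescoping and applying (9), we obtain
$$\Gamma(S_n)\ge\Gamma(S_{n-1})\ge\sum_{s=1}^n(s-1)c_s\ge\frac{n(n+1)}2\,\Gamma^*-n^{3/2}\big(1+G^2/2\big)-nG.$$
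Dividing by $n(n+1)/2$ shows that $\Gamma^*-\Gamma(v_n)\le(G^2+2G+2)/\sqrt n\le(G+2)^2/\sqrt n$. ∎

### B.3 Proof of Corollary 4.4

Let $w$ be the optimal allocation for $\theta$, which is unique by Theorem 3.1. Take any $t_m\to\infty$ and $x_m\to\theta$. The function $G$ is bounded near $\theta$, so exact optimality or Proposition 3.2 gives
$$\Gamma(\Psi_{t_m}(x_m);x_m)\ge\Gamma(w;x_m)-o(1).$$
By (P2), every limit point of $\Psi_{t_m}(x_m)$ is optimal for $\theta$ and hence equals $w$. Since $\Sigma_K$ is compact, $\Psi_{t_m}(x_m)\to w$. ∎
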